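\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cML}{\mathcal{M}_{\mathrm{LC}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\app}[2]{\section*{Appendix #1}
\begin{center}{\small #2}\end{center}
\renewcommand{\theequation}{#1.\arabic{equation}}\setcounter{equation}{0}}

\begin{document}
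\title[On the critical dimension of the Nadaraya-Watson estimator after SIR]
{On the critical dimension of the Nadaraya-Watson estimator after SIR, and a second use of the linear condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study pointwise estimation of a Lipschitz link in a single-index model of dimension $p\leq n/(\log n)^4$. The noise is Gaussian, the index density is bounded, and bounded below near the point, and the standardized linear forms of the centered covariates have bounded moments of order $a>2$, with an additional mixed moment if $a<4$. With its best deterministic bandwidth, the Nadaraya-Watson estimator driven by recursive sliced inverse regression (SIR) has worst-case rate $n^{-1/3}+(p/n)^{a/(2a+2)}$ in probability, even under the linear condition. If SIR is only assumed to identify the index, no estimator gains more than a logarithmic factor. Under the full linear condition, however, a convex refitting of the index achieves $n^{-1/3}+(p/n)^{1/2}$ for every $a>2$. The largest dimension compatible with the rate $n^{-1/3}$ is of exact order $n^{(a-2)/(3a)}$ in the first two situations and $n^{1/3}$ in the third. The lower bounds are proved at the mean of the index.
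\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper determines how many covariates can be afforded when the link function $f$ is estimated at a point in the model
\begin{equation}
\label{MODEL}
Y_k=f(\theta'X_k)+\veps_k,\qquad 1\leq k\leq n,
\end{equation}
where $X_k\in\dR^p$ and $\theta$ is unknown. Bercu, Nguyen and Saracco \cite{BNS} update a two-slice sliced inverse regression (SIR) estimator $\wh\theta_k$ after each observation and insert it into the recursive Nadaraya-Watson estimator
\begin{equation}
\label{RNW}
\wh f_n(x)=\frac{\sum_k W_kY_k}{\sum_k W_k},\qquad
W_k=\frac1{h_k}K\Bigl(\frac{x-\wh\theta_{k-1}^{\,\prime}X_k}{h_k}\Bigr).
\end{equation}
They work in fixed dimension, with a Lipschitz link, under the linear condition (LC) of Li \cite{LI}. For covariates with $a>2$ moments, their almost sure bound charges the estimation of $\theta$ with a term $n^{1/a}\sqrt{\log\log n/n}$. For $a=6$, they obtain the same limit law as if $\theta$ were known.

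The factor $n^{1/a}$ comes from bounding $\|X_k\|$ by its running maximum, and one may suspect that moments play no real role. The matter can be decided by letting $p$ grow, so that the cost of estimating $\theta$ is no longer hidden by the nonparametric error. Put
$$
\delta_n=\Bigl(\frac pn\Bigr)^{1/2},\qquad
w_n=\Bigl(\frac pn\Bigr)^{a/(2a+2)}=\Bigl(\frac np\Bigr)^{1/(2a+2)}\delta_n.
$$
Under the hypotheses of Section 2, we find that the worst-case rates in probability are $n^{-1/3}$ plus the following terms. The lower bounds are proved at $x=0$, and those of the second line hold up to a logarithmic factor.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & SIR identifies $\theta$ & (LC) also holds\\ \hline
estimator \eqref{RNW}, best bandwidth & $w_n$ & $w_n$\\
best estimator & $w_n$ & $\delta_n$
\end{tabular}
\end{center}
Thus the exponent $1/a$ can be lowered to $1/(2a+2)$, and no further for \eqref{RNW}. In \cite{BNS}, condition (LC) only serves to guarantee that SIR identifies $\theta$, and the first column shows that no method can lower the exponent on that basis. The last entry shows that (LC) contains more information. It can be used a second time, to adapt the estimated index to the point $x$, and this removes $a$ from the rate. The gain is a power of $n/p$, although SIR estimates $\theta$ at the rate $\delta_n$ in both columns.

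Let us describe the closest earlier work. In fixed dimension, one-dimensional rates for single-index regression are established by Ga\"iffas and Lecu\'e \cite{GL}. Regression after dimension reduction is studied by Cadre and Dong \cite{CD}, and by Lanteri, Maggioni and Vigogna \cite{LMV}, who give finite-sample bounds for light-tailed covariates. Forzani, Rodriguez and Sued \cite{FRS} show that a $\sqrt n$-consistent index leaves the limit law of the Nadaraya-Watson estimator unchanged. They assume that $\dE[\|X\|^2|\theta'X]$ is continuous, and our examples exploit precisely the variations of this function. In growing dimension, the estimation of $\theta$ by SIR is analyzed in \cite{LLHL}, \cite{LZL}. For Gaussian covariates with $p$ proportional to $n$, Sawaya, Uematsu and Imaizumi \cite{SUI} view the estimated index as a noisy measurement of the true one, and estimate a monotone link by deconvolution at a logarithmic rate. We know of no earlier minimax bound for the link which depends on the moments of the covariates in this way, or which separates (LC) from the consistency of SIR.

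Our proofs borrow several ideas. That convex criteria recover the direction of $\theta$ under (LC) is due to Li and Duan \cite{LD}, and it also underlies the principal support vector machines of \cite{LAL}. Our contribution there is to concentrate the curvature of the criterion at $x$. The minimax bound combines oscillating perturbations, classical in errors-in-variables regression \cite{FT}, with the second moment method for mixtures \cite{IS}.

Section 2 sets out the hypotheses and defines the refitted index. The results are stated in Section 3, and Section 4 describes the designs behind the lower bounds. Appendices A to D contain the remaining proofs.

\section{ON THE SIR METHOD IN GROWING DIMENSION}

Fix $a>2$, $\kappa>2$ and $x\in\dR$. The dimension and the law of the observations may depend on $n$, and we always assume that
$$2\leq p\leq n/(\log n)^4.$$
The two slices are $\{Y>0\}$ and $\{Y\leq0\}$. Let $Z=\theta'X$ and
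$$d=\dE[X|Y>0]-\dE[X|Y\leq0].$$
We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Let $\cM$ be the class of models \eqref{MODEL} satisfying the following hypotheses.
\begin{itemize}
\item[$(\mathrm H_1)$] The pairs $(X_k,\veps_k)$ are independent copies of $(X,\veps)$. The noise is $\cN(0,1)$ and independent of $X$, which is centered with unknown positive definite covariance $\Sigma$. Each slice has probability at least $1/\kappa$, and $\theta=\Sigma^{-1}d$.
\item[$(\mathrm H_2)$] For all $v\in\dR^p$, $\ \|v'X\|_a+\|Z\,v'X\|_2\leq\kappa\|v'X\|_2$.
\item[$(\mathrm H_3)$] The link $f$ is $\kappa$-Lipschitz. The index $Z$ has a density $g\leq\kappa$, with $g\geq1/\kappa$ on $[x-1/\kappa,x+1/\kappa]$.
\end{itemize}
The identity $\theta=\Sigma^{-1}d$ says that SIR identifies the direction of the index, and it fixes the scale as in \cite{BNS}. If $a\geq4$, the bound on the mixed moment in $(\mathrm H_2)$ follows from the other assumptions, with a larger constant. Let $\cML$ be the subclass of $\cM$ where, in addition,
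$$
\dE[X|Z]\ \text{ is a linear function of } Z. \leqno(\mathrm{LC})
$$
The letters $c,C$ denote positive constants which may change from line to line and do not depend on $n$, $p$ or the model.

Let $\Sigma_k$ and $d_k$ be the empirical versions of $\Sigma$ and $d$ based on the first $k$ observations. The recursion of \cite{BNS} computes
$$\wh\theta_k=\Sigma_k^{-1}d_k,$$
which we set to zero when it is undefined. The hypotheses and all estimated indices are invariant under invertible linear transformations of $X$. We may therefore take $\Sigma=\mathrm I_p$ when proving upper bounds.

\begin{lem}
\label{LEMSIR}
For any model of $\cM$ with $\Sigma=\mathrm I_p$, there are variables $V_k\geq0$, depending on the first $k$ observations, such that for all $m\geq1$,
$$\dE\Bigl[\sup_{k\geq m}V_k^2\Bigr]\leq\frac{Cp}m,$$
and such that $V_k\leq c$ implies $\Sigma_k\geq c\,\mathrm I_p$ and $\|\wh\theta_k-\theta\|+\|d_k-d\|\leq CV_k$.
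\end{lem}

\begin{proof} See Appendix A. \end{proof}

We now define the refitted index. Let $m=\lfloor n/2\rfloor$. The SIR estimator $\wh\theta_m$ minimizes the empirical variance of $\vartheta'X$ on the hyperplane $\vartheta'd_m=\wh\theta_m^{\,\prime}d_m$. We keep this constraint and change the criterion. For a bandwidth $h>0$, let $\Psi$ be a convex function with derivative
$$
\Psi'(t)=t+\psi(t),\qquad \psi(t)=\max\Bigl(-2,\min\Bigl(2,\frac{t-x}h\Bigr)\Bigr),
$$
and set
\begin{equation}
\label{REFIT}
\wt\theta=\operatorname{argmin}\Bigl\{\sum_{k=m+1}^n\Psi(\vartheta'X_k)\ :\ \vartheta'd_m=\wh\theta_m^{\,\prime}d_m\Bigr\},
\end{equation}
with $\wt\theta=0$ if this does not define a unique vector. This convex program does not involve $Y_{m+1},\ldots,Y_n$. The corresponding estimator of the link is
\begin{equation}
\label{NEWNW}
\wt f_n(x)=\frac{\sum_{k=m+1}^nK_kY_k}{\sum_{k=m+1}^nK_k},\qquad
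K_k=K\Bigl(\frac{x-\wt\theta^{\,\prime}X_k}h\Bigr).
\end{equation}

\section{MAIN RESULTS}

The kernel $K$ is a Lipschitz probability density, positive on $]-1,1[$ and zero elsewhere, and $\nu^2=\int K^2$. The final bandwidth $h=h(n)$ is deterministic, with $h\to0$ and $nh\to\infty$. In \eqref{RNW} we take
$$h_k=(n/k)^\alpha h$$
for a fixed $\alpha\in\,]0,1[$, so that $h=n^{-\alpha}$ gives the choice $h_k=k^{-\alpha}$ of \cite{BNS}. Since $\Sigma_k$ is singular for $k\leq p$, a warm-up period is needed. We let the sums in \eqref{RNW} run over $k_0<k\leq n$, where $k_0=\lceil\sqrt{np}\,\rceil=o(n)$. By convention, $0/0=0$.

We begin with what the recursive estimator achieves. Condition (LC) is not needed here.

\begin{thm}
\label{THMUP}
For $n$ large enough, any model of $\cM$ and any $t>0$,
\begin{equation}
\label{UP}
\dP\Bigl(|\wh f_n(x)-f(x)|>t\Bigl(h+\frac1{\sqrt{nh}}\Bigr)\Bigr)\leq C\Bigl(\frac1t+\frac{w_n}h+\frac1{\sqrt{nh}}\Bigr).
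\end{equation}
If moreover $nh^3\to0$ and $p=o(nh^{2+2/a})$, then along any sequence of models of $\cM$ for which $g$ is $\kappa$-Lipschitz,
\begin{equation}
\label{CLT}
\sqrt{nh\,g(x)}\,\bigl(\wh f_n(x)-f(x)\bigr)\liml\cN\Bigl(0,\frac{\nu^2}{1+\alpha}\Bigr).
\end{equation}
\end{thm}

\begin{proof} See Appendix A. \end{proof}

Taking for $h$ a large multiple of $n^{-1/3}+w_n$ gives the rate $n^{-1/3}+w_n$. Neither the term $w_n$ nor the order $nh^{2+2/a}$ can be improved, even under (LC).

\begin{thm}
\label{THMEX}
Let $x=0$ and let $\kappa$ be large enough, depending on $a$. For any bandwidths as above, there is a sequence of models of $\cML$ such that
\begin{equation}
\label{EX1}
\lim_{t\to0}\limsup_{n\to\infty}\dP\bigl(|\wh f_n(0)-f(0)|\leq t\,w_n\bigr)=0.
\end{equation}
If $p/(nh^{2+2/a})\to\infty$, there is a sequence of models of $\cML$ such that
\begin{equation}
\label{EX2}
\sqrt{nh}\,|\wh f_n(0)-f(0)|\longrightarrow\infty\qquad\text{in probability.}
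\end{equation}
In both sequences, $f$ and the law of $Z$ do not depend on $n$, and $Z$ is Gaussian.
\end{thm}

\begin{proof} See Appendix B. \end{proof}

Under (LC), refitting replaces $w_n$ by $\delta_n$.

\begin{thm}
\label{THMNEW}
For $n$ large enough, any model of $\cML$ and any $t>0$,
\begin{equation}
\label{UPNEW}
\dP\Bigl(|\wt f_n(x)-f(x)|>t\Bigl(h+\frac1{\sqrt{nh}}\Bigr)\Bigr)\leq C\Bigl(\frac1t+\frac{\delta_n}h+\frac1{\sqrt{nh}}\Bigr).
\end{equation}
If moreover $nh^3\to0$ and $p=o(nh^2)$, then along any sequence of models of $\cML$ for which $g$ is $\kappa$-Lipschitz,
\begin{equation}
\label{CLTNEW}
\sqrt{(n-m)h\,g(x)}\,\bigl(\wt f_n(x)-f(x)\bigr)\liml\cN(0,\nu^2).
\end{equation}
\end{thm}

\begin{proof} See Appendix C. \end{proof}

Our last theorem concerns arbitrary estimators. Its first part shows that the above gain is impossible without (LC).

\begin{thm}
\label{THMLOW}
Let $x=0$ and let $\kappa$ be large enough, depending on $a$. For $n$ large enough and any estimator $\wh t$ based on the $n$ observations,
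\begin{equation}
\label{LOW1}
\sup_{\cM}\dP\Bigl(|\wh t-f(0)|\geq c\Bigl(n^{-1/3}+\frac{w_n}{\log(2+nw_n^3)}\Bigr)\Bigr)\geq\frac14,
\end{equation}
\begin{equation}
\label{LOW2}
\sup_{\cML}\dP\Bigl(|\wh t-f(0)|\geq c\Bigl(n^{-1/3}+\frac{\delta_n}{\sqrt{\log(2+n\delta_n^3)}}\Bigr)\Bigr)\geq\frac14.
\end{equation}
Both bounds remain true if the estimator is given the law of $X$.
\end{thm}

\begin{proof} See Appendix D. \end{proof}

The logarithms are bounded when $nw_n^3$, respectively $n\delta_n^3$, is bounded, so they do not affect the critical dimensions. Say that the rate $n^{-1/3}$ is \emph{attainable} on a class if, for each $\eta>0$, some estimator has error at most $C_\eta n^{-1/3}$ with probability at least $1-\eta$, uniformly on the class and for all large $n$. Since $nw_n^3$ is bounded if and only if $p=\cO(n^{(a-2)/(3a)})$, the four theorems give the following.

\begin{cor}
Let $x=0$ and let $\kappa$ be large enough. The rate $n^{-1/3}$ is attainable
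\begin{enumerate}
\item on $\cML$ by estimators \eqref{RNW} if and only if $p=\cO(n^{(a-2)/(3a)})$,
\item on $\cM$ by arbitrary estimators if and only if $p=\cO(n^{(a-2)/(3a)})$,
\item on $\cML$ by arbitrary estimators if and only if $p=\cO(n^{1/3})$.
\end{enumerate}
\end{cor}

\begin{rem}
With the six moments of \cite{BNS}, refitting raises the critical dimension from $n^{2/9}$ to $n^{1/3}$. As $a$ decreases to $2$, the first exponent tends to zero while the second does not move.
\end{rem}

\begin{rem}
Our statements hold in probability and uniformly over classes. Those of \cite{BNS} concern one fixed law with a smooth density on $\dR^p$, so they are neither implied nor contradicted by ours. The estimator \eqref{NEWNW} is not recursive. Beyond the critical dimensions, we do not determine the logarithmic factors of the minimax rates.
\end{rem}

\section{THE LEAST FAVORABLE DESIGNS}

A moment of order $a$ allows a fraction $\Delta$ of the covariates to be inflated by a factor $\Delta^{-1/a}$. We inflate those which carry the information on $f(0)$. An error $\delta_n$ on $\theta$ then moves their index by $\delta_n\Delta^{-1/a}$, and this equals $\Delta$ exactly when $\Delta=w_n$.

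Let $U\sim\cN(0,1)$ and $G\sim\cN(0,\mathrm I_{p-1})$ be independent, and let
\begin{equation}
\label{DESIGN}
X=(U,\,r(U)G),\qquad
r(U)=\begin{cases}R&\text{if }|U|\leq\Delta,\\ 1&\text{if }\Delta<|U|\leq1,\\ \rho&\text{if }|U|>1,\end{cases}
\end{equation}
where $0<\Delta\leq1/2$, $0<R\leq\Delta^{-1/a}$ and $1/2\leq\rho\leq2$. For $0\leq\tau\leq1$ and a unit vector $u\in\dR^{p-1}$, put
$$S=(1,\tau u)'X=U+\tau r(U)u'G.$$
Condition (LC) holds for the index $U$, which is used in Theorem \ref{THMEX}. In general it fails for the tilted indices $S$, which are used in \eqref{LOW1}. Denote by $\varphi$ and $\Phi$ the standard normal density and distribution function.

\begin{lem}
\label{LEMDES}
The density of $S$ is at most $2$, and it is at least $c\min(1,\Delta/(\tau R))$ on $[-1/2,1/2]$. If $\tau R\leq1$, then $\|v'X\|_a+\|S\,v'X\|_2\leq C\|v'X\|_2$ for all $v\in\dR^p$. The constants depend only on $a$.
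\end{lem}

\begin{proof}
The density is a sum of three convolutions, one for each line of \eqref{DESIGN}, and each is at most $\varphi(0)$. At a point $|t|\leq\Delta$, the first is at least $\varphi(1)\dP(0\leq\tau RG_1\leq\Delta)$. At a point $\Delta<|t|\leq1/2$, the second is at least $\varphi(1)\dP(0\leq\tau G_1\leq1/2)$.

Next, $\dE[r(U)^a]\leq1+2^a$ and $\dE[r(U)^2]\geq c$. Hence $\|v'X\|_a\leq C$ and $\|v'X\|_2\geq c$ for unit vectors $v$. Finally, if $\tau R\leq1$, then
$\dE[S^2(v'X)^2|U]\leq C(1+U^2)(U^2+r(U)^2)$,
which has bounded expectation.
\end{proof}

\app{A}{PROOFS OF LEMMA \ref{LEMSIR} AND THEOREM \ref{THMUP}}

\noindent\emph{Proof of Lemma \ref{LEMSIR}.}
Let $I=\ind_{\{Y>0\}}$, $q=\dE[I]$, $\beta=\dE[XI]=q(1-q)\theta$ and $e=I-q-\beta'X$. We have $\|\beta\|\leq1$, hence $\|\theta\|\leq C$. Moreover $\dE[e]=0$, $\dE[Xe]=0$ and $|e|\leq1+|Z|$, so that $\dE\|Xe\|^2\leq Cp$ by $(\mathrm H_2)$. With bars denoting averages over the first $k$ observations, set
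$$
V_k=\|\overline X\|+\|\overline{XI}-\beta\|+\|\overline{Xe}\|+|\overline I-q|+|\overline e|+\sup_A\bigl|\overline{\ind_A(X)}-\dP(X\in A)\bigr|,
$$
where $A$ ranges over the sets $\{z:|v'z-t|\geq1/2\}$ with $\|v\|=1$ and $t\in\dR$. These sets have Vapnik-Chervonenkis dimension at most $Cp$, so the supremum has second moment at most $Cp/k$, see \cite{DL}. Thus $\dE[V_k^2]\leq Cp/k$. Since $(V_k)$ is a reversed submartingale, Doob's inequality gives the first claim.

For $\Sigma_k$ we use the small-ball argument of \cite{KM}. We have $\|v'X-t\|_2\geq1$ and $\|v'X-t\|_a\leq(\kappa+1)\|v'X-t\|_2$. By the Paley-Zygmund inequality, $\dP(X\in A)\geq2c_0$ for all the above sets and some $c_0>0$. If $V_k\leq c_0$, the choice $t=v'\overline X$ yields $v'\Sigma_kv\geq c_0/4$. The remaining bounds follow from the identities
$$
\overline I(1-\overline I)\,d_k=\overline{XI}-\overline X\,\overline I,\qquad
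\Sigma_k\bigl(\overline I(1-\overline I)\,\wh\theta_k-\beta\bigr)=\overline{Xe}-\overline X\,\overline e.\eqno\square
$$

\medskip
\noindent\emph{Proof of Theorem \ref{THMUP}.}
We may assume that $\Sigma=\mathrm I_p$ and $w_n\leq h$. As in \cite{BNS}, we start from
\begin{equation}
\label{DECO}
\wh f_n(x)-f(x)=\frac{P_n+Q_n}{N_n},
\end{equation}
valid when $N_n>0$, where
$$
N_n=\sum_kW_k,\qquad P_n=\sum_kW_k\veps_k,\qquad Q_n=\sum_kW_k(f(Z_k)-f(x)).
$$
Let $\cF_k$ be generated by the first $k$ observations, and put
$$
T_k=\wh\theta_{k-1}^{\,\prime}X_k,\qquad\pi_k=T_k-Z_k,\qquad
\omega_k=\min(1,\|\wh\theta_{k-1}-\theta\|)^{a/(a+1)}.
$$
Lemma \ref{LEMSIR} and Jensen's inequality give
\begin{equation}
\label{OMEGA}
\dE[\omega_k^2]\leq C(p/k)^{a/(a+1)}\leq Cw_n^2\,n/k.
\end{equation}
If $\omega_k<1$, then $\dE[|\pi_k|^a|\cF_{k-1}]\leq C\omega_k^{a+1}$ by $(\mathrm H_2)$, whence
\begin{equation}
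\label{TAIL}
\dP(|\pi_k|>\omega_k|\cF_{k-1})\leq C\omega_k,\qquad
\dE[|\pi_k|\ind_{\{|\pi_k|>\omega_k\}}|\cF_{k-1}]\leq C\omega_k^2.
\end{equation}

We first treat $N_n$ and $P_n$. As $g\leq\kappa$, it follows from \eqref{TAIL} that the conditional distribution function of $T_k$ is uniformly within $C\omega_k$ of that of $Z$. This is trivially true if $\omega_k=1$. Let $W_k^0=h_k^{-1}K((x-Z_k)/h_k)$. For $j=1,2,4$, the function $K^j$ has bounded variation, and integration by parts gives
$$\bigl|\dE[W_k^j|\cF_{k-1}]-\dE[(W_k^0)^j]\bigr|\leq C\omega_k/h_k^j.$$
By \eqref{OMEGA},
\begin{equation}
\label{COMP}
\sum_k\dE\Bigl|\dE[W_k^j|\cF_{k-1}]-\dE[(W_k^0)^j]\Bigr|\leq\frac{Cnw_n}{h^j}.
\end{equation}
In particular $\sum_k\dE[W_k^j]\leq Cnh^{1-j}$. Orthogonality of martingale increments then yields
\begin{equation}
\label{PN}
\dE[P_n^2]\leq\frac{Cn}h,\qquad
\dE\Bigl|N_n-\sum_k\dE[W_k^0]\Bigr|\leq Cn\Bigl(\frac{w_n}h+\frac1{\sqrt{nh}}\Bigr).
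\end{equation}
By $(\mathrm H_3)$, the terms $k\geq n/2$ already give $\sum_k\dE[W_k^0]\geq cn$.

We turn to $Q_n$. If $W_k\neq0$, then either $|Z_k-x|\leq2h_k+\omega_k$, or else $|\pi_k|>h_k+\omega_k$ and $|Z_k-x|\leq2|\pi_k|$. Hence, by \eqref{TAIL},
$$\dE[W_k|Z_k-x|\,|\cF_{k-1}]\leq C(h_k+\omega_k^2/h_k).$$
This also holds if $\omega_k=1$, since $\dE|Z-x|\leq C$. Summing and using \eqref{OMEGA},
\begin{equation}
\label{QN}
\dE|Q_n|\leq C\sum_{k\leq n}\Bigl(h\Bigl(\frac nk\Bigr)^\alpha+\frac{w_n^2}h\Bigl(\frac nk\Bigr)^{1-\alpha}\Bigr)\leq Cnh.
\end{equation}
Now \eqref{UP} follows from \eqref{DECO}, \eqref{PN}, \eqref{QN} and Markov's inequality.

Finally, the condition $p=o(nh^{2+2/a})$ means that $w_n=o(h)$. If $g$ is Lipschitz, then $\dE[(W_k^0)^j]=h_k^{1-j}(g(x)\int K^j+\cO(h_k))$. Since $k_0=o(n)$, we deduce from \eqref{COMP} and \eqref{PN} that, in probability,
$$
\frac{N_n}{ng(x)}\to1,\qquad
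\frac h{ng(x)}\sum_k\dE[W_k^2|\cF_{k-1}]\to\frac{\nu^2}{1+\alpha}.
$$
Lyapunov's condition holds because $(h/n)^2\sum_k\dE[W_k^4\veps_k^4]\leq C/(nh)$. The central limit theorem for martingale arrays \cite{HH} therefore applies to $P_n$. As $nh^3\to0$, \eqref{QN} gives $\dE|Q_n|=o(\sqrt{n/h})$, and \eqref{CLT} follows. \hfill$\square$

\app{B}{PROOF OF THEOREM \ref{THMEX}}

Take the design \eqref{DESIGN} with $\rho=1$ and $R=\Delta^{-1/a}$, where $\Delta\in[\delta_n,w_n]$ will be chosen below. Let
$$Y=F(U)+\veps,\qquad F(t)=1+\min(t_+,2)+\min(t_-,1),$$
where $t_\pm=\max(\pm t,0)$. Since $\dE[U\Phi(F(U))]>0$, we have $\Sigma^{-1}d=(\ell,0,\ldots,0)$ for an absolute constant $\ell>0$. With this $\theta$ and $f=F(\cdot/\ell)$, Lemma \ref{LEMDES} shows that the model belongs to $\cML$ for large $\kappa$.

By Lemma \ref{LEMSIR} and $p=o(k_0)$, with probability tending to one, all the events $E_k=\{\|\wh\theta_{k-1}-\theta\|\leq\ell/2\}$ with $k>k_0$ occur. We may thus replace $W_k$ by $W_k\ind_{E_k}$. On $E_k$, Lemma \ref{LEMDES} bounds the conditional density of $T_k$ given $\cF_{k-1}$ by a constant. If $M_n$ denotes the number of nonzero weights, we obtain
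\begin{equation}
\label{BASIC}
\dE[M_n]\leq Cnh,\qquad\dE[P_n^2]=\sum_k\dE[W_k^2]\leq Cn/h.
\end{equation}

\medskip
\noindent\emph{The error of SIR.}
Let $\tau_k$ be the norm of the last $p-1$ coordinates of $\wh\theta_{k-1}$. We claim that for each $\eta>0$,
\begin{equation}
\label{TIGHT}
\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\max_{\eta n\leq k\leq n}\dP\bigl(\tau_k/\delta_n\notin[1/\Lambda,\Lambda]\bigr)=0.
\end{equation}
The upper bound comes from Lemma \ref{LEMSIR}. For the lower bound, note that $\wh\theta_k$ is a multiple, by a factor at least $4$, of the least squares slope of $\mathbf I=(\ind_{\{Y_i>0\}})_{i\leq k}$ on the covariates. Let $\mathbf X$ be the matrix with rows $r(U_i)G_i'$, and let $\Pi$ project onto the orthogonal complement of $(1)_{i\leq k}$ and $(U_i)_{i\leq k}$. The last $p-1$ coordinates of the slope are $(\mathbf X'\Pi\mathbf X)^{-1}\mathbf X'\Pi\mathbf I$, so that
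$$\tau_{k+1}\geq\|\mathbf X'\Pi\mathbf I\|/\|\mathbf X\|_{\mathrm{op}}^2.$$
Given the $(U_i,Y_i)$, the vector $\mathbf X'\Pi\mathbf I$ has independent centered Gaussian coordinates with common variance at least $\|\Pi\mathbf I\|^2$. The law of $(U,Y)$ is fixed, and $\|\Pi\mathbf I\|^2/k$ tends to a positive constant. The Chevet-Gordon inequality \cite{GOR} gives
$$\dE\|\mathbf X\|_{\mathrm{op}}\leq(k\,\dE[r(U)^2])^{1/2}+R\sqrt p\leq C\sqrt n,$$
because $R\delta_n\leq1$. This proves \eqref{TIGHT}.

\medskip
\noindent\emph{The effect of the noise.}
Let $\cG$ be generated by all the $X_k$ and the signs of all the $Y_k$. The weights are $\cG$-measurable. Given $\cG$, the $Y_k$ are independent Gaussian variables conditioned on half-lines. They are log-concave, with variances at least $c$ since $F$ is bounded. If $M_n\geq1$, then $\wh f_n(0)$ is conditionally log-concave with variance at least $c/M_n$. A log-concave density is bounded by the inverse of its standard deviation \cite{LV}. If $M_n=0$, the error equals $f(0)=1$. Hence, for $0<t<1$,
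\begin{equation}
\label{ANTI}
\dP(|\wh f_n(0)-f(0)|\leq t\,|\,\cG)\leq Ct\sqrt{M_n}.
\end{equation}

\medskip
\noindent\emph{Proof of \eqref{EX1}.}
Take $\Delta=w_n$, so that $R\delta_n=\Delta$. By Lemma \ref{LEMSIR}, $\max_{k\geq n/2}\tau_k/\delta_n$ is bounded in probability. By Lemma \ref{LEMDES}, $\dE[W_k|\cF_{k-1}]\geq c\min(1,\delta_n/\tau_k)$ on $E_k$ for $k\geq n/2$. The martingale part of $N_n$ has variance $o(n^2)$ by \eqref{BASIC}. Thus $n/N_n$ is bounded in probability.

For $0<\gamma<1$, let $N_n^\gamma=\sum_kW_k\ind_{\{|U_k|\leq\gamma\Delta\}}$. When $|U_k|\leq\Delta$, the variable $T_k$ is Gaussian with standard deviation $R\tau_k$ given $U_k$ and $\cF_{k-1}$. Therefore
$$\dE[W_k\ind_{\{|U_k|\leq\gamma\Delta\}}|\cF_{k-1}]\leq C\min(1,\gamma\delta_n/\tau_k),$$
and \eqref{TIGHT} shows that $\limsup_n\dE[N_n^\gamma]/n$ tends to zero with $\gamma$. Moreover, the shape of $F$ gives $Q_n\geq\gamma w_n(N_n-N_n^\gamma)$.

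Fix $\eta>0$. By these facts, \eqref{DECO} and \eqref{BASIC}, there are $\gamma>0$ and $C_\eta$ such that for large $n$, with probability at least $1-\eta$,
$$\wh f_n(0)-f(0)\geq\frac{\gamma w_n}2-\frac{C_\eta}{\sqrt{nh}}.$$
If $w_n\sqrt{nh}\geq4C_\eta/\gamma$, the right-hand side is at least $\gamma w_n/4$. Otherwise, \eqref{ANTI} and \eqref{BASIC} bound the probability in \eqref{EX1} by $CtC_\eta/\gamma$. In both cases this probability is at most $\eta$ for small $t$.

\medskip
\noindent\emph{Proof of \eqref{EX2}.}
Here $h=o(w_n)$. Take $\Delta=(w_n\max(h,\delta_n))^{1/2}$. Then $h$ and $\delta_n$ are $o(\Delta)$, while $\Delta/(R\delta_n)=(\Delta/w_n)^{1+1/a}\to0$. Separating $|U_k|\leq\Delta$ from $|U_k|>\Delta$, we see that on $E_k$ the conditional density of $T_k$ on $[-h_k,h_k]$ is at most
$$
C\min\Bigl(1,\ \frac\Delta{R\tau_k}+\Phi\Bigl(-\frac{\ell\Delta/2-h_k}{\tau_k}\Bigr)\Bigr).
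$$
By \eqref{TIGHT}, the expectation of this bound tends to zero uniformly over $\eta n\leq k\leq n$. Hence $\dE[M_n]\leq(C\eta^{1-\alpha}+o(1))nh$ for each $\eta>0$. So $\dE[M_n]=o(nh)$, and \eqref{ANTI} gives \eqref{EX2}. \hfill$\square$

\app{C}{PROOF OF THEOREM \ref{THMNEW}}

We may assume that $\Sigma=\mathrm I_p$ and $\delta_n\leq h$. All sums run over $m<k\leq n$. Since $g\leq\kappa$, we have $\theta'd=\dE[Z^2]\geq c$. We condition on the first $m$ observations and suppose that $V_m\leq h$, which fails with probability at most $C\delta_n/h$. By Lemma \ref{LEMSIR}, the number
$$s=\wh\theta_m^{\,\prime}d_m/\theta'd_m$$
satisfies $|s-1|\leq Ch$, and $s\theta$ obeys the constraint in \eqref{REFIT}. Applying the same lemma to the second half of the sample, we may also suppose that $\sum_kX_kX_k'\geq cn\,\mathrm I_p$, at a cost $C\delta_n$ in probability. The minimizer in \eqref{REFIT} is then unique. Put
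$$v=\wt\theta-s\theta,\qquad T_k=\wt\theta^{\,\prime}X_k,\qquad S_k=sZ_k,$$
$$D_k=(T_k-S_k)(\psi(T_k)-\psi(S_k))\geq0.$$

We now use (LC). It reads $\dE[X|Z]=Zd/\dE[Z^2]$, so that $\dE[X\Psi'(sZ)]=\mu d$ for a scalar $\mu$. The bound $|\Psi'(t)|\leq|t|+2$ does not involve $h$. Hence $|\mu|\leq C$ and, by $(\mathrm H_2)$, the vector
$$\xi=\frac1{n-m}\sum_kX_k\Psi'(S_k)-\mu d$$
has conditional second moment at most $C\delta_n^2$. Since $v'd_m=0$, the optimality of $\wt\theta$ gives $\sum_kv'X_k\Psi'(T_k)=0$. Consequently,
\begin{align*}
\sum_k(v'X_k)^2+\sum_kD_k&=\sum_kv'X_k\bigl(\Psi'(T_k)-\Psi'(S_k)\bigr)\\
&=-(n-m)\,v'\bigl(\xi+\mu(d-d_m)\bigr).
\end{align*}
Let $\zeta=\|\xi\|+V_m$. The right-hand side is at most $Cn\|v\|\zeta$, and the first sum is at least $cn\|v\|^2$. Thus $\|v\|\leq C\zeta$ and
\begin{equation}
\label{KEY}
\sum_kD_k\leq Cn\zeta^2.
\end{equation}

This inequality controls the observations which enter or leave the smoothing window. Indeed, if $T_k$ or $S_k$ lies in $[x-h,x+h]$, the definition of $\psi$ gives
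$$D_k\geq|T_k-S_k|\min(1,|T_k-S_k|/h).$$
It follows that
\begin{equation}
\label{BIAS}
K_k|S_k-x|\leq2hK_k+CD_k.
\end{equation}
Let $K_k^0=K((x-S_k)/h)$. For $j=1,2$ and $0<\eta<1$, distinguishing whether $|T_k-S_k|\leq\eta h$ or not, we also obtain
\begin{equation}
\label{KER}
|K_k^j-(K_k^0)^j|\leq C\eta\,\ind_{\{|S_k-x|\leq2h\}}+\frac{CD_k}{\eta^2h}.
\end{equation}

By $(\mathrm H_3)$ and Chebyshev's inequality, outside an event of probability $C/(nh)$, we have $\sum_kK_k^0\geq cnh$ and at most $Cnh$ indices satisfy $|S_k-x|\leq2h$. Choose $\eta$ small in \eqref{KER}, and then $c_1$ small. On the event $\zeta\leq c_1h$, which fails with probability at most $C\delta_n/h$, we get $\sum_kK_k\geq cnh$ from \eqref{KEY}. Since $|Z_k-x|\leq C(|S_k-x|+h)$, \eqref{KEY} and \eqref{BIAS} then give
\begin{equation}
\label{FINAL}
\Bigl|\wt f_n(x)-f(x)-\frac{\sum_kK_k\veps_k}{\sum_kK_k}\Bigr|\leq Ch.
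\end{equation}
The weights are independent of $(\veps_k)_{k>m}$. Given the weights, the ratio in \eqref{FINAL} is centered Gaussian with variance $\sum_kK_k^2/(\sum_kK_k)^2\leq C/(nh)$. This proves \eqref{UPNEW}.

If $p=o(nh^2)$, then $\zeta/h\to0$ in probability. When $g$ is Lipschitz, \eqref{KEY} and \eqref{KER} with $\eta$ arbitrarily small show that $\sum_kK_k^j/((n-m)hg(x))$ tends to $\int K^j$ in probability, for $j=1,2$. As $nh^3\to0$, \eqref{CLTNEW} follows from \eqref{FINAL}. \hfill$\square$

\app{D}{PROOF OF THEOREM \ref{THMLOW}}

We construct two families of models with a common design, such that $f(0)=b$ in one and $f(0)=-b$ in the other. If mixtures of the two families are at total variation distance at most $1/2$, then any estimator errs by at least $b$ with probability at least $1/4$ in one of the models \cite{TSY}.

\medskip
\noindent\emph{The parameters.}
Let $\tau=c_1\delta_n$. The constant $c_1\leq1$ will be chosen small, and then a constant $C_1$ large. Set
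\begin{align*}
L&=C_1\log(2+nw_n^3),& b&=w_n/L&&\text{for \eqref{LOW1}},\\
L&=C_1\log(2+n\delta_n^3),& b&=\tau/\sqrt L&&\text{for \eqref{LOW2}}.
\end{align*}
The term $n^{-1/3}$ is treated at the end. Until then we may assume that $nw_n^3\geq1$, so that $p\to\infty$. In both cases put
$$s=b\sqrt L,\qquad\Delta=bL^2,\qquad R=s/\tau.$$
In the first case, $\Delta R^a=c_1^{-a}L^{1-a/2}\leq1$ for large $C_1$, and $\Delta R^2=c_1^{-2}w_n^3/\delta_n^2$. In the second, $R=1$. Using $a>2$ and $\delta_n\leq(\log n)^{-2}$, we have in both cases
\begin{equation}
\label{PAR}
\begin{gathered}
\Delta\to0,\qquad\Delta R^2\to0,\qquad n\Delta b^2=o(p),\\
\tau\leq bL,\qquad s\leq\min(\Delta,(\log n)^{-4/3}).
\end{gathered}
\end{equation}
Moreover, $\eta_n=n\Delta b^2e^{-L/3}$ is uniformly as small as we wish if $C_1$ is large.

\medskip
\noindent\emph{The models.}
We use the design \eqref{DESIGN} and the index $S_u=U+\tau r(U)u'G$, where $u$ is drawn uniformly from $\{\pm(p-1)^{-1/2}\}^{p-1}$. Let $Y=F_\pm(S_u)+\veps$, where $F_\pm=F_*\pm\gamma$ and
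$$
F_*(t)=\operatorname{sign}(t)\min\bigl((|t|-1)_+,1/2\bigr),\qquad
\gamma(t)=\frac{b\cos(t/b)}{\cosh(t/(bL))}.
$$
For large $n$, the functions $F_\pm$ are $3$-Lipschitz and bounded by $1$. Since $F_-(t)=-F_+(-t)$, the map $(X,Y)\mapsto(-X,-Y)$ exchanges the two models. In particular they have the same vector $d$.

We choose $\rho$ so that SIR identifies the index exactly. Let $H=\Phi\circ F_+$, $H_*=\Phi\circ F_*$ and $\lambda=\dE[S_uH(S_u)]/\dE[S_u^2]$. Uniformly in $\rho$, we have
$$q=\dE[H(S_u)]\to1/2,\qquad\lambda\to\lambda_*=\dE[H_*'(U)]>0.$$
Gaussian integration by parts gives
$$
\Xi(\rho):=\frac1\tau\dE\bigl[r(U)u'G\,(H(S_u)-\lambda S_u)\bigr]=\dE\bigl[r(U)^2(H'(S_u)-\lambda)\bigr].
$$
This is a continuous function of $\rho$ which does not depend on $u$. The event $|U|\leq\Delta$ contributes $\cO(\Delta R^2)$ to the last expectation. Outside it, $\gamma'(S_u)$ tends boundedly to zero in probability. As $H_*'$ vanishes on $]-1,1[$, dominated convergence yields
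$$\Xi(\rho)\longrightarrow\lambda_*\,\dP(|U|\leq1)\,(\rho^2-1).$$
For large $n$, we can therefore choose $\rho\in[1/2,2]$ with $\Xi(\rho)=0$. When $R=1$ we take the root $\rho=1$, so that $X$ is Gaussian and (LC) holds.

The vector $\dE[X(H(S_u)-\lambda S_u)]$ is now orthogonal to $(0,u)$, and it is orthogonal to $(1,\tau u)$ by the definition of $\lambda$. By symmetry it lies in their span, so it vanishes. Hence
$$\Sigma^{-1}d=\ell\,(1,\tau u),\qquad\ell=\frac\lambda{q(1-q)}\to4\lambda_*.$$
Take this vector as $\theta$, and $f_\pm=F_\pm(\cdot/\ell)$. Since $\tau R=s\leq\Delta$, Lemma \ref{LEMDES} shows that for large $\kappa$ all these models belong to $\cM$, and to $\cML$ in the second case. They satisfy $f_\pm(0)=\pm b$.

\medskip
\noindent\emph{A simplification.}
Replace the regression function $F_\pm(S_u)$ by $\pm\gamma(S_u)$ when $|U|\leq\Delta$, and by $F_*(S_u)$ otherwise. For each $u$ and each sign, the Kullback-Leibler divergence between the original and the modified samples is
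$$
\frac n2\dE\bigl[\gamma(S_u)^2\ind_{\{|U|>\Delta\}}+F_*(S_u)^2\ind_{\{|U|\leq\Delta\}}\bigr]
\leq Cnb^3Le^{-2L}+ne^{-1/(8s^2)}.
$$
Here we used $\gamma(t)^2\leq4b^2e^{-2|t|/(bL)}$, the bound $|S_u|\geq|U|-2\tau|u'G|$ for $|U|>\Delta$, and $\tau\leq bL$. By \eqref{PAR}, the divergence is at most $C\eta_n+o(1)$. In view of Pinsker's inequality, it remains to show that the mixtures $\dQ_+$ and $\dQ_-$ of the modified samples are close.

\medskip
\noindent\emph{A conditional second moment bound.}
Let $\mu$ be the product of the law of $X$ and Lebesgue measure. Define
$$
A=\tfrac12\varphi(|y|+1)\ind_{\{|U|\leq\Delta\}},\qquad
D_u=\bigl(\varphi(y-\gamma(S_u))-\varphi(y+\gamma(S_u))\bigr)\ind_{\{|U|\leq\Delta\}}.
$$
The $\mu$-density of one modified observation can be written $A+B_u$ for the sign $-$, and $A+D_u+B_u$ for the sign $+$, where $B_u\geq\frac12\varphi(|y|+1)$. Let $\varpi=\int A\,d\mu$, which is of order $\Delta$.

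Consider the following auxiliary experiment. After drawing $u$, put each $k\leq n$ in a set $J$ independently with probability $\varpi$. Draw the observations in $J$ from $A/\varpi$, and the others from $B_u/(1-\varpi)$. Expanding the two product densities according to the positions of the factors $B_u$, we find that the $L^1$ distance satisfies
$$
\|\dQ_+-\dQ_-\|_1\leq\dE\Bigl|\dE\Bigl[\prod_{k\in J}\Bigl(1+\frac{D_u}A(X_k,Y_k)\Bigr)-1\,\Big|\,J,(X_k,Y_k)_{k\leq n}\Bigr]\Bigr|.
$$
The posterior law of $u$ depends only on the data $\cG=(J,(X_k,Y_k)_{k\notin J})$. Let $v$ be another draw from this law, independent of everything else given $\cG$. Apply the Cauchy-Schwarz inequality and integrate out the observations in $J$. Since $\int D_u\,d\mu=0$, we get
\begin{equation}
\label{SECOND}
\|\dQ_+-\dQ_-\|_1^2\leq\dE\bigl[(1+\Gamma(u,v))^{|J|}\bigr]-1,\qquad
\Gamma(u,v)=\frac1\varpi\int\frac{D_uD_v}A\,d\mu.
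\end{equation}

\medskip
\noindent\emph{The size of $\Gamma$.}
On $|U|\leq\Delta$, we have
\begin{equation}
\label{SINH}
D_u=2\varphi(y)e^{-\gamma(S_u)^2/2}\sinh(y\gamma(S_u)).
\end{equation}
Thus $|D_u|\leq Cb\varphi(y)e^{2|y|}$ and $|\Gamma(u,v)|\leq Cb^2$. We claim that
\begin{equation}
\label{GAMMA}
|\Gamma(u,v)|\leq Cb^2e^{-L/3}\qquad\text{if }|u'v|\leq1/2.
\end{equation}
Fix such $u,v$, and let $\dE_*$ be the conditional expectation given $U$ and $v'G$, where $|U|\leq\Delta$. Under it, $S_u$ is Gaussian with variance at least $3s^2/4=3b^2L/4$. For odd $j$, the function $\cos^j(t/b)$ is a convex combination of exponentials $e^{ilt/b}$ with integers $l\neq0$. For each of them, move the line of integration to $\operatorname{Im}t=\operatorname{sign}(l)\,bL$. The exponential then has modulus at most $e^{-L}$, the modulus of the Gaussian density is multiplied by at most $e^{2L/3}$, and $|\cosh(t/(bL))|\geq\cos1>1/2$ throughout the strip. Therefore
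$$|\dE_*[\gamma(S_u)^j]|\leq(2b)^je^{-L/3}\qquad\text{for odd }j.$$
Only odd powers of $\gamma(S_u)$ occur in the expansion of \eqref{SINH}. Hence
$$|\dE_*[D_u]|\leq2\varphi(y)e^{2b^2}\sinh(2b|y|)\,e^{-L/3}\leq Cb\varphi(y)e^{2|y|}e^{-L/3}.$$
Since $D_v$ is a function of $U$, $v'G$ and $y$, this proves \eqref{GAMMA}.

\medskip
\noindent\emph{The overlap of $u$ and $v$.}
Define $B_0$ like $B_u$, with $U$ in place of $S_u$. The modified regression functions at $S_u$ and at $U$ differ by at most $2b$ if $|U|\leq\Delta$, and by at most $2\tau|u'G|$ otherwise. The likelihood ratio of $\cG$ under $u$, with respect to its law under $B_0$, thus has second moment
$$
\Bigl(1+\int\frac{(B_u-B_0)^2}{B_0}\,d\mu\Bigr)^n\leq\exp\bigl(Cn(\tau^2+\Delta b^2)\bigr)=\exp(Cc_1^2p+o(p)),
$$
where $C$ does not depend on $c_1$ or $C_1$. If $\cG$ is generated from $B_0$, and $v$ is drawn from $\cG$ by the same rule as before, then $v$ is independent of $u$. Hoeffding's inequality then bounds the probability of $|u'v|>1/2$ by $2e^{-(p-1)/8}$. By the Cauchy-Schwarz inequality, in the auxiliary experiment,
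\begin{equation}
\label{OVER}
\dP(|u'v|>1/2)^2\leq2\exp\bigl(Cc_1^2p+o(p)-(p-1)/8\bigr)\leq e^{-p/10}
\end{equation}
for $c_1$ small and $n$ large.

\medskip
\noindent\emph{Conclusion.}
We have $\dE[(1+z)^{|J|}]\leq e^{n\varpi z}$ for $z\geq0$. Split \eqref{SECOND} according to whether $|u'v|\leq1/2$, and use the Cauchy-Schwarz inequality on the complement. By \eqref{GAMMA} and \eqref{OVER},
$$
\|\dQ_+-\dQ_-\|_1^2\leq e^{C\eta_n}-1+\exp(Cn\Delta b^2-p/40).
$$
The last term tends to zero by \eqref{PAR}. For $C_1$ and $n$ large, the original mixtures are therefore at total variation distance at most $1/2$. This gives the second terms of \eqref{LOW1} and \eqref{LOW2}.

For the term $n^{-1/3}$, take $X\sim\cN(0,\mathrm I_p)$ and $Y=F_*(U)\pm(b-|U|)_++\veps$ with $b=cn^{-1/3}$. The same symmetry shows that these two models have the same $\theta$. After rescaling the links, they belong to $\cML$ and satisfy $f_\pm(0)=\pm b$. The Kullback-Leibler divergence between the samples is at most $Cnb^3\leq1/2$ for small $c$. Keeping the larger of the two lower bounds completes the proof. \hfill$\square$

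\end{document}
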